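# Energy Minimization in Series-Parallel Scheduling on MPSoCs: An Approximation Scheme for Boundedly Many Parallel Phases and Hardness on Two Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduling a task graph without preemption so that it meets a deadline with minimum energy requires choosing a core, a starting time and a speed for every task. If speed $s$ costs power $s^\alpha$, the standard guarantee loses a factor $2^{\alpha-1}$ and needs a factor two of spare speed. We study when this loss can be avoided for series-parallel graphs. The deciding parameter is the number of parallel phases that follow one another.

If this number is bounded, we give a polynomial-time approximation scheme for any number of cores and for continuous or discrete speeds. It exceeds the optimal energy and the deadline by a factor of at most $1+\varepsilon$. With continuous speeds the deadline can be met, provided that an optimal solution stays a factor $1+\varepsilon$ below the top speed. As a special case, makespan minimization for trees on an arbitrary number of identical machines has an approximation scheme.

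On general series-parallel graphs, approximating the energy within $c^{\alpha-1}$ is NP-hard for every fixed number $m\ge2$ of cores, where $c>1$ is an absolute constant. Unless P = NP, a class of series-parallel graphs closed under task deletion and parallel composition has an approximation scheme exactly when its number of phases is bounded.

## 1 Introduction

Voltage and frequency scaling lets a multiprocessor system-on-chip (MPSoC) turn timing slack into energy savings. Once the tasks are mapped and ordered on the cores, the best continuous speeds solve a convex program. If the resulting graph is series-parallel and speed limits are ignored, linear time suffices [1].

Computing the mapping and the schedule as well is much harder. Simon, Falk, Megow and Teich [18] call this problem Speeds&Scheduling. They give a $2^{\alpha-1}$-approximation for continuous speeds and a $(2r)^{\alpha-1}$-approximation for discrete speeds, where $r$ is the largest ratio of consecutive speeds. Both assume that the optimum uses at most half the top speed, and the second fails on four of their five embedded benchmarks because the deadlines are too tight. All their benchmarks are series-parallel, but neither algorithm uses this structure.

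The theory of speed scaling goes back to Yao et al. [22]. For precedence constraints and an energy budget, Pruhs et al. [17] obtained a polylogarithmic ratio for the makespan. Bampis et al. [3] improved it to $2-1/m$, the ratio of Graham's list scheduling [6]. At fixed speed, the factor 2 is optimal for general graphs under a variant of the Unique Games Conjecture [19].

For restricted graphs, large gaps remain even at fixed speed. Chains are strongly NP-hard on two machines [5]. Critical-path scheduling has ratio $2-2/(m+1)$ for trees and $5/3$ for chains [12]. Approximation schemes are known for chains when the number of machines or the number of tasks per chain is bounded [9]. We know of no published scheme for trees, or even for chains, without such restrictions.

On a fixed number of machines, unit tasks can now be scheduled optimally in polynomial time [15, 8], after earlier near-optimal algorithms [13]. For arbitrary lengths, Kulkarni et al. [11] obtain a $(1+\varepsilon)$-approximation in nearly quasi-polynomial time if preemption is allowed. They leave the non-preemptive case open and give evidence that their method fails there even on two machines.

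We address the following questions.

- **Which series-parallel graphs can be scheduled with nearly optimal energy in polynomial time?**
- **Is a factor two of spare speed needed for these graphs?**
- **Does a small number of cores help for the remaining graphs?**

Our main contribution is a classification by the number of successive parallel phases. Trees and divide-and-conquer graphs have at most one phase, however deep they are. For any bounded number of phases, our algorithm SPG-sched is an approximation scheme on any number of cores (Theorem 1), and a factor $1+\varepsilon$ of spare speed suffices (Corollary 2). Without such a bound, no scheme exists even on two cores unless P = NP (Theorem 8). The two results cover every class of series-parallel graphs that is closed under task deletion and parallel composition (Theorem 12). They hold for the classical makespan objective as well.

We build on several earlier ideas. Our forest subroutine adapts Hu's level rule [7] and its analyses for unequal lengths [10] and varying numbers of machines [4]. The search for time intervals with steady load uses the increment argument of regularity lemmas, as applied to words in [2]. The additional difficulty here is that the error must be small relative to the *locally free* cores, which may be very few. The lower bound uses the shuffle problem, whose exact version is NP-complete [20], and standard code concatenation. It also uses tasks of different frequencies, as in job shop lower bounds [14], and incomparable pairs of numbers, as in vector packing [21].

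## 2 Formal problem definition and notation

We are given $n$ tasks with weights $w_j>0$, a precedence order $\prec$, a number $m$ of identical cores and a deadline $D$. Each task runs without preemption on one core at one eligible speed. The eligible speeds form an interval or a finite set of positive numbers, with extremes $s_{\min}$ and $s_{\max}$. At speed $s_j$, task $j$ takes time $x_j=w_j/s_j$ and consumes energy $w_js_j^{\alpha-1}$, where $\alpha>1$ is a fixed rational. Idle cores consume nothing. Speeds&Scheduling asks for a schedule that meets $D$ with the minimum energy, denoted $\mathit{OPT}$.

Deciding whether $D$ can be met is already NP-hard. By an *approximation scheme* we therefore mean, for each fixed $\varepsilon>0$, a polynomial-time algorithm that on feasible instances returns a schedule of makespan at most $(1+\varepsilon)D$ and energy at most $(1+\varepsilon)\mathit{OPT}$.

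We identify a task graph with its partial order, so deleting a task keeps all precedences among the others. A *series-parallel graph* (SP-graph) is a single task, a series composition $(G_1;G_2)$, or a parallel composition $(G_1\|G_2)$ of SP-graphs. In $(G_1;G_2)$, all of $G_1$ precedes all of $G_2$. In $(G_1\|G_2)$, the two parts are unrelated. The *number of phases* is defined by

$$\kappa(\text{task})=0,\qquad \kappa(G_1;G_2)=\kappa(G_1)+\kappa(G_2),\qquad \kappa(G_1\|G_2)=\max\{1,\kappa(G_1),\kappa(G_2)\}.$$

In an *out-forest*, the predecessors of each task form a chain. In an *in-forest*, its successors do. Both are SP-graphs with $\kappa\le1$.

We use Graham's bound [6]: list scheduling on $\mu$ cores takes at most the length of the longest chain plus the total length divided by $\mu$. We write $y^+=\max\{y,0\}$.

## 3 Bounded number of phases

Throughout this section, $m$ is part of the input, while $k\ge1$ and $\varepsilon\in(0,1]$ are fixed.

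**Theorem 1.** *Given a feasible instance on an SP-graph with at most $k$ phases, SPG-sched computes in polynomial time a schedule of makespan at most $(1+\varepsilon)D$ and energy at most $(1+\varepsilon)\mathit{OPT}$. This holds for continuous and for discrete speeds.*

**Corollary 2.** *Consider SP-graphs with at most $k$ phases.*

1. *Suppose that an optimal solution uses speeds at most $s_{\max}/(1+\varepsilon)$. Then $D$ can be met in polynomial time with energy at most $(1+\varepsilon)^\alpha\mathit{OPT}$ for continuous speeds, and at most $(1+\varepsilon)^\alpha r^{\alpha-1}\mathit{OPT}$ for discrete speeds.*
2. *Makespan minimization at fixed speed has a polynomial-time approximation scheme. This includes $P|\mathit{tree}|C_{\max}$ and $P|\mathit{chains}|C_{\max}$.*

The algorithm has two steps. It first solves a relaxation in which the number of cores is enforced only through constantly many counts and averages. It then converts the solution into a schedule on exactly $m$ cores.

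### 3.1 Forests

**Lemma 3.** *If $\kappa(G)\le k$, the tasks can be divided in polynomial time into layers $1,\dots,2k$ such that the layer never decreases along $\prec$, odd layers are out-forests, and even layers are in-forests.*

*Proof.* We use induction and allow empty layers. A single task goes to layer 1. For $(G_1\|G_2)$, merge the layers with equal numbers. Consider $(G_1;G_2)$. If $\kappa(G_1)=0$, then $G_1$ is a chain, and we add it to the first layer of $G_2$. If $\kappa(G_2)=0$, we add the chain $G_2$ to layer $2k$ of $G_1$. Otherwise we place the $2\kappa(G_2)$ layers of $G_2$ after the $2\kappa(G_1)$ layers of $G_1$. ∎

The next lemma schedules a forest on a fractional number of cores. In an in-forest with given positive lengths, the *level* $\lambda_j$ is the total length of $j$ and its successors.

**Lemma 4.** *Consider an in-forest with lengths at most 2 and numbers $b,H>0$. Suppose that, for every $j$, the tasks of level at least $\lambda_j$ have total length at most $b(H-\lambda_j)$. Let $\tau=(b-\lfloor b\rfloor)H$. In polynomial time, the forest can be scheduled within $[0,H+2]$ on $\lfloor b\rfloor$ cores and one extra core. The extra core is used only during $[0,\tau+2]$, and not at all if $b$ is an integer.*

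*Proof.* If $b<1$, the total length is at most $bH=\tau$, and the extra core suffices.

Let $b\ge1$. Run list scheduling with priority to the highest level, making the extra core available during $[0,\tau)$. At time $\tau$, pretend that all running tasks finish. We show that this process ends by time $H$. Postponing by 2 everything that starts at or after $\tau$ then gives the required schedule.

Call a task *active* if it is unfinished and all its predecessors are finished. Begin at the last task to finish. As long as the current task starts exactly when a predecessor ends, move to that predecessor. We stop at a task $j$ with some starting time $t$, and the makespan is at most $t+\lambda_j$. The hypothesis gives $\lambda_j<H$, so we may assume $t>0$. Then $j$ is active and waiting just before $t$.

Call a task *high* if its level is at least $\lambda_j$. After time 0, a high task becomes active only when an immediate predecessor finishes. That predecessor is high and has no other immediate successor. Hence the number of active high tasks never increases.

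We claim that all available cores run high tasks throughout $[0,t)$. Otherwise, consider the first time at which one does not. At that time no high task waits, and at most $\lfloor b\rfloor$ high tasks are active. No high task waits later either: a newly active one can take the core released by its predecessor, and at time $\tau$ all $\lfloor b\rfloor$ cores are free. This contradicts the waiting of $j$.

Consequently
$$b(H-\lambda_j)\ \ge\ \lfloor b\rfloor t+\min\{t,\tau\}\ \ge\ b\min\{t,H\}.$$
Since $\lambda_j>0$, it follows that $t+\lambda_j\le H$. ∎

Reversing time gives the corresponding statement for out-forests, with levels defined through predecessors.

### 3.2 SPG-sched

Set
$$B=\lceil(4k+48)/\varepsilon\rceil,\qquad M=B^2,\qquad \gamma=B^{-3}.$$
Lemma 6 will supply an integer $d$ that depends only on $k$ and $B$. Let $T$ be the least power of $M$ that is at least $\max\{2nB,M^{d+1}\}$. Choose the time unit so that $T=(1+8/B)D$. Then $D\ge nB$. Fix layers as in Lemma 3.

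A *plan* gives each task an interval $R_j\subseteq[0,T]$ of positive length with integer endpoints, such that $R_i$ ends no later than $R_j$ starts whenever $i\prec j$. It does not assign cores. Its *cost* is $\sum_j e_j(|R_j|)$. Here $e_j(x)$ is the least energy needed to run $j$ in time at most $x$, and is infinite if no eligible speed is fast enough.

The *cells* of depth $i$ are the $M^i$ equal consecutive subintervals of $[0,T]$. Each cell has $M$ children. A task *covers* a cell $I$ if $I\subseteq R_j$. Define the number of free cores and the load of layer $\ell$ by
$$\mu(I)=m-\#\{j: j\text{ covers }I\},\qquad f_\ell(I)=\frac1{|I|}\sum_{j\text{ in layer }\ell}|R_j\cap I|.$$
A cell $I$ is *regular* if every child $J$ and every layer $\ell$ satisfy
$$\mu(J)\ge(1-\gamma)\mu(I)\qquad\text{and}\qquad f_\ell(J)\le f_\ell(I)+\gamma\mu(I).\tag{1}$$

A plan is *admissible* if $[0,T]$ has a partition into cells of depth at most $d$ with the following properties.

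- **(A1)** Each part $I$ satisfies $\sum_\ell f_\ell(I)\le m$.
- **(A2)** The first and the last time unit of each part are each contained in at most $m$ intervals $R_j$.
- **(A3)** The irregular parts have total length at most $T/B$.

SPG-sched computes a nearly cheapest admissible plan and converts it into a schedule as described in Section 3.4.

**Lemma 5.** *If an admissible plan of finite cost exists, one of cost at most $1+\varepsilon$ times the minimum can be found in polynomial time.*

*Proof.* The *profile* of a plan records three things for each cell of depth at most $d+1$: the number of covering tasks, the total overlap with each layer, and the numbers of intervals containing its first and its last time unit. It has constantly many integer entries between $0$ and $nT$, so there are polynomially many profiles. The profile is additive over tasks and determines admissibility.

For each subgraph in the SP-decomposition, each integer window in $[0,T]$ and each profile, compute the cheapest plan of that subgraph with that profile inside that window. For a single task, try all intervals. For a parallel composition, try all ways of writing the profile as a sum of two. For a series composition, also try all integer points at which to split the window. Finally, take the best admissible profile of $G$. It suffices to evaluate each $e_j(x)$ within a factor $1+\varepsilon$ from above. ∎

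### 3.3 From schedules to plans

**Lemma 6.** *There is an integer $d=d(k,B)$ such that every feasible instance has an admissible plan of cost at most $\mathit{OPT}$.*

*Proof.* **Rounding.** Take an optimal schedule with execution times $x_j$. Let $u_j$ be the largest power of $M$ not exceeding $\max\{1,x_j/B\}$. Give $j$ a window of length $x_j+4u_j$. Keep the mapping and the order on each core, and start all windows as early as possible. They end by $(1+4/B)D+4n\le T$.

Inside its window, choose $R_j$ of length $\lceil x_j/u_j\rceil u_j$, with endpoints at multiples of $u_j$ and with a margin of length $u_j$ on both sides. The core of $j$ is idle during these margins. Since $x_j<BMu_j$, we have
$$|R_j|\le M^2u_j.\tag{2}$$
This plan costs at most $\mathit{OPT}$ and uses at most $m$ cores at all times. Thus (A1) and (A2) hold for every partition. It remains to obtain (A3). Below, a cell counts as its own descendant.

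**Claim 1.** *Let $\beta\in(0,1]$ and $d_\beta=\lceil(2k+1)M/(\gamma\beta)^2\rceil$. Every cell $I$ has a descendant $J$, at most $d_\beta$ generations below it, that is regular or satisfies $\mu(J)<\beta\mu(I)$.*

If $\mu(I)=0$, only covering tasks run in $I$, so $I$ is regular. Otherwise, for descendants $J$ of $I$, put
$$\Phi(J)=\sum_\ell\left(\frac{f_\ell(J)-f_\ell(I)}{\mu(I)}\right)^2+1-\frac{\mu(J)}{\mu(I)}.$$
Tasks covering $I$ contribute equally to $f_\ell(J)$ and $f_\ell(I)$, and the other tasks occupy at most $\mu(I)$ cores. Hence $0\le\Phi\le2k+1$.

The load of $J$ is the mean of the loads of its children $J'$. The mean of $\Phi(J')-\Phi(J)$ therefore equals the mean of
$$\sum_\ell\left(\frac{f_\ell(J')-f_\ell(J)}{\mu(I)}\right)^2+\frac{\mu(J)-\mu(J')}{\mu(I)}.$$
All these terms are nonnegative. If $J$ is irregular and $\mu(J)\ge\beta\mu(I)$, then for some child one term is at least $(\gamma\beta)^2$. So we can move to a child and increase $\Phi$ by at least $(\gamma\beta)^2/M$. This can happen at most $d_\beta$ times, which proves the claim.

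The second outcome of Claim 1 could in principle recur about $\log m$ times. The idle margins let us escape it.

**Claim 2.** *For some constant $d^*=d^*(k,B)$, every cell $I$ has a regular descendant at most $d^*$ generations below it.*

Apply Claim 1 with $\beta=1/2$. We may assume that it gives a cell $J$ with $\mu(J)<\mu(I)/2$. Then more than $\mu(I)/2$ tasks cover $J$ but not $I$, and they lie on distinct cores.

Put $d'=d_{1/2}+2$ and $u=|I|/M^{d'}$. By (2), each of these tasks has $u_j\ge u$. Both numbers are powers of $M$, so the endpoints of $R_j$ are multiples of $u$. Since $j$ does not cover $I$, one endpoint lies in the interior of $I$. The margin at that endpoint contains a cell of length $u$ inside $I$.

There are $M^{d'}$ such cells. Hence one of them, $I'$, has at least $\beta\mu(I)$ cores that are idle throughout, where now $\beta=M^{-d'}/2$. Every descendant $J'$ of $I'$ thus satisfies $\mu(J')\ge\beta\mu(I)\ge\beta\mu(I')$. Applied to $I'$ and this $\beta$, Claim 1 must give a regular cell. So we can take $d^*=d'+d_\beta$.

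**The partition.** Start with $[0,T]$. In each remaining cell, select a regular descendant by Claim 2, and divide the rest of the cell into descendants exactly $d^*$ generations below it. After $t$ repetitions, the remaining cells have total length at most $(1-M^{-d^*})^tT$. For $t=\lceil M^{d^*}\ln B\rceil$ this is at most $T/B$. Take $d=td^*$. ∎

### 3.4 From plans to schedules

**Lemma 7.** *An admissible plan can be converted in polynomial time into a schedule on $m$ cores of makespan at most $(1+\varepsilon)D$ in which each task $j$ holds one core for an uninterrupted time of at least $|R_j|$.*

*Proof.* Consider a part $I$ of the partition. Its *fragments* are the intersections $R_j\cap I$ of positive length. A fragment is *entering* if its task starts before $I$, and *leaving* if its task ends after $I$.

We build a local schedule that respects precedences and gives every fragment an interval of at least its length on one core. Entering fragments will start at its beginning, and leaving fragments will end at its end. The local schedules can then be concatenated. At each boundary we renumber the cores so that continuing tasks stay on their cores.

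A task covering $I$ is unrelated to all other fragments and gets its own core throughout. Let $\mu=\mu(I)$. From now on we consider only the other fragments. By (A1), their total length is at most $\mu|I|$, so we may assume $\mu\ge1$. None is both entering and leaving. By (A2), at most $\mu$ are entering, and these have no predecessors in $I$. Likewise, at most $\mu$ are leaving, and these have no successors in $I$.

**Irregular parts.** Run the entering fragments in parallel. Then list-schedule the fragments that are neither entering nor leaving. Finally, run the leaving fragments in parallel. By Graham's bound, time $|I|+2|I|+|I|=4|I|$ suffices.

**Regular parts.** Measure time in *ticks*, a tick being a child of $I$. Thus $|I|=B^2$.

*Long fragments.* A fragment is *long* if its length exceeds 2. It then covers a tick, so by (1) there are at most $M\gamma\mu=\mu/B$ long fragments. Give each a private core. This leaves a pool of $\nu\ge(1-1/B)\mu$ cores.

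In the pool, represent each long fragment by a chain of consecutive placeholders of length at most 2. The real fragment holds its private core from the start of its first placeholder to the end of its last. If it is entering or leaving, extend this interval to the corresponding end of the local schedule.

*Short boundary fragments.* Run the short entering fragments in an initial period of length 2, before the pool starts. They may use every core not held by a covering task or a long entering fragment, and by (A2) these cores suffice. Treat the short leaving fragments symmetrically.

Call the placeholders and the remaining short fragments *pieces*. They inherit planned intervals, precedences and layers. Each layer is still a forest of the same kind. Let $a_\ell$ be $f_\ell(I)+\gamma\mu$ minus the number of tasks of layer $\ell$ that cover $I$. By (1), the pieces of layer $\ell$ have total overlap at most $a_\ell$ with each tick.

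Let $a_{\rm out}$ and $a_{\rm in}$ be the sums of $a_\ell$ over the odd and the even layers. Both are positive, and (A1) gives
$$a_{\rm out}+a_{\rm in}\le(1+2k\gamma)\mu\le\frac{B+1}{B-1}\,\nu.\tag{3}$$
Split $\nu=b_{\rm out}+b_{\rm in}$ in proportion to $a_{\rm out}$ and $a_{\rm in}$.

*Rounds.* Divide $I$ into $B$ half-open slots of length $B$. A piece of layer $\ell$ that starts in slot $i$ goes to round $i+\ell$. We execute the $B+2k-1$ rounds in order.

Neither the slot nor the layer decreases along a precedence. So precedences between rounds are respected, and related pieces of one round share their slot and their layer. Each round is therefore the parallel composition of an in-forest and an out-forest.

Fix a round, and translate the planned intervals so that each of its slots starts at 0. All its pieces then lie in $[0,B+2]$. Let $\lambda$ be the level of a piece of the in-forest. Every piece of level at least $\lambda$ starts by $B+2-\lambda$ and ends by $B+4-\lambda$. By (3) and $B\ge13$, these pieces have total length at most
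$$a_{\rm in}(B+5-\lambda)\le b_{\rm in}(B+8-\lambda).$$
In the out-forest, the pieces of level at least $\lambda$ lie in $[\lambda-2,B+2]$. This gives the same bound with $b_{\rm out}$. Lemma 4 thus applies to both forests with $H=B+8$.

Give the round length $H+4$. Start the in-forest at its beginning and let the out-forest finish at its end. If $b_{\rm in}$ and $b_{\rm out}$ are integers, the forests use disjoint sets of cores. Otherwise $\lfloor b_{\rm in}\rfloor+\lfloor b_{\rm out}\rfloor=\nu-1$ and the two values of $\tau$ sum to $H$. The last core can then serve as the extra core of both forests, one after the other.

The local schedule has length
$$4+(B+2k-1)(B+12)\le(1+2k/B)(1+12/B)\,|I|.$$

**Total length.** By (A3), the makespan is at most
$$\Big[\Big(1+\frac{2k}B\Big)\Big(1+\frac{12}B\Big)+\frac4B\Big]\Big(1+\frac8B\Big)D\le e^{(2k+24)/B}D\le e^{\varepsilon/2}D\le(1+\varepsilon)D.\qquad∎$$

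*Proof of Theorem 1.* Lemmas 5 and 6 give an admissible plan of cost at most $(1+\varepsilon)\mathit{OPT}$. Apply Lemma 7, and run each task inside its interval at the speed that attains $e_j(|R_j|)$. ∎

*Proof of Corollary 2.* For the first statement, allow only speeds up to $s_{\max}/(1+\varepsilon)$. This does not change $\mathit{OPT}$. Apply Theorem 1 and compress time by the factor $1+\varepsilon$, which multiplies the energy by $(1+\varepsilon)^{\alpha-1}$. For discrete speeds, round every speed up, at a further factor of at most $r^{\alpha-1}$.

For the second statement, allow only speed 1. Try deadlines that grow by factors of $1+\varepsilon$ from $\max_jw_j$ until they reach $\sum_jw_j$, and keep the shortest schedule found. Its makespan is within a factor $(1+\varepsilon)^2$ of the optimum. ∎

## 4 Unbounded number of phases

**Theorem 8.** *There is an absolute constant $c>1$ with the following property. For all fixed $m\ge2$ and $\alpha>1$, given an SP-graph of total weight $W=mD$, it is NP-hard to distinguish these two cases:*

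- *(yes) some schedule at speed 1 meets $D$, and so has energy $W$;*
- *(no) every schedule of makespan at most $cD$, with arbitrary positive speeds, has energy greater than $c^{\alpha-1}W$.*

*For $m=2$, the graph is a parallel composition of chains and one series of stages, where each stage consists of one or two parallel tasks.*

Approximating the energy within $c^{\alpha-1}$ is therefore NP-hard, and so is approximating the makespan at fixed speed within $c$. After rescaling time, $s_{\min}$ can play the role of speed 1. The result thus holds in both speed models, however much spare speed is available.

### 4.1 Shuffle problem

A *shuffle instance* consists of a text of length $L$ and $N$ words of total length $L$, over an alphabet $\{0,\dots,\sigma-1\}$. An *alignment* is a matching between text positions and word positions that preserves the order within each word. It is *exact* if paired letters are equal. It is *loose* if each paired word letter is at most its text letter.

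An instance is *perfect* if it has an exact alignment of size $L$. It is *$\delta$-far* if all exact alignments have size at most $(1-\delta)L$, and *strongly $\delta$-far* if all loose alignments do.

Consider numbers $y_{pq}\ge0$ indexed by text positions $p$ and word positions $q$. Call them *non-crossing* if $y_{pq}\,y_{p'q'}=0$ whenever $p<p'$ and $q$ comes after $q'$ in the same word. Every matching in their support is then an alignment. Integrality of the bipartite matching polytope gives the following fact.

**(R)** If $y$ is non-crossing and all its row and column sums are at most $C$, its support contains an alignment of size at least $\sum y_{pq}/C$.

**Lemma 9.** *Take a $\delta$-far instance and strings $\phi(a)$ of a common length $z$. Let $K=\lceil2(N+1)/\delta\rceil$. Replace every letter $a$ by a block of $K$ copies of $\phi(a)$, giving length $L'=zKL$. Suppose that an alignment of the new instance has this property:*

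*(∗) If the old positions $p$ and $q$ carry different letters, the positions of block $q$ that are paired with block $p$ lie in at most $z/2$ residue classes modulo $z$.*

*Then the alignment leaves at least $\delta L'/4$ word positions unpaired.*

*Proof.* Let $u$ be the number of unpaired word positions, and let $y_{pq}$ count the pairs between blocks $p$ and $q$. These numbers are non-crossing. So a word $U$ contributes at most $L+|U|$ nonzero entries, and there are at most $(N+1)L$ in total. By (R), the entries with equal old letters sum to at most $(1-\delta)L'$.

For a nonzero entry, consider the shortest interval of block $q$ that contains its positions paired with block $p$. These intervals are disjoint, and all other positions in them are unpaired. Suppose that the old letters differ and the interval has length $v$. Then (∗) gives $y_{pq}\le(v+z)/2$, so the interval contains at least $y_{pq}-z$ unpaired positions. Hence the entries with different old letters sum to at most $u+z(N+1)L\le u+\delta L'/2$.

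Altogether $L'-u\le(1-\delta)L'+u+\delta L'/2$, so $u\ge\delta L'/4$. ∎

**Lemma 10.** *For some constant $\delta>0$, it is NP-hard to distinguish perfect instances from strongly $\delta$-far instances, even when $\sigma=O(\log L)$.*

*Proof.* We use a theorem of Petrank [16] on three-dimensional matching. There are constants $\delta_0>0$ and $c_0$ for which the following is NP-hard. We are given disjoint sets $A_1,A_2,A_3$ of size $t$ and $N$ triples in $A_1\times A_2\times A_3$, with each element in at most $c_0$ triples. We must distinguish the case that $t$ disjoint triples exist from the case that at most $(1-\delta_0)t$ do. We may assume that every element occurs in a triple.

**Step 1: a large alphabet.** The letters are the elements, and the words are the triples. Let $X_i$ list each element of $A_i$ once. Let $Y_i$ list each element of $A_i$ one time fewer than it occurs in triples. The text is $X_1X_2X_3Y_1Y_2Y_3$, of length $L=3N\le3c_0t$.

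If $t$ disjoint triples exist, align them with $X_1X_2X_3$ and the others with $Y_1Y_2Y_3$. So the instance is perfect.

Conversely, take an exact alignment of size $L-u$. At least $t-u$ words have their last letter paired in $X_3$, and at least $t-2u$ of these are completely paired. They lie within $X_1X_2X_3$ and are therefore disjoint triples. In the negative case, the instance is thus $\delta_1$-far for $\delta_1=\delta_0/(6c_0)$.

The next two steps are substitutions as in Lemma 9. Substitutions keep perfect instances perfect.

**Step 2: a logarithmic alphabet.** Let $z=\lceil\log_2 3t\rceil$. A string of length $z$ over 16 symbols agrees in more than $z/2$ places with at most $2^z16^{z/2}=8^z$ strings. A greedy search therefore finds, in polynomial time, $2^z$ strings that pairwise agree in at most $z/2$ places.

Give each letter $a$ its own such string $a_1\dots a_z$, and put $\phi(a)=(1,a_1)\cdots(z,a_z)$. Every exact alignment of the new instance satisfies (∗). In the negative case, the new instance is therefore $\delta_1/4$-far. Its alphabet has size $\sigma'=16z$, and we number its letters $0,\dots,\sigma'-1$.

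**Step 3: loose alignments.** Now substitute the two-letter strings $\phi(a)=(a,\ 2\sigma'-1-a)$. Call the first letter low and the second high. Take a loose alignment that leaves $u$ positions unpaired on each side.

Half the positions on each side are high, and high word letters can be paired only with high text letters. So at most $u$ pairs join a low word letter to a high text letter. Delete these pairs.

What remains satisfies (∗). Indeed, let the old text letter be $a$ and the old word letter be $b$. If $b>a$, the low word letter is too large for the low text letter. If $b<a$, the high word letter is too large for both text letters.

By Lemma 9, $2u$ is at least a $\delta_1/16$ fraction of the new length. So we can take $\delta=\delta_1/32$. The final alphabet has size $32z=O(\log L)$, and all steps take polynomial time. ∎

### 4.2 Speeds&Scheduling problem

Take an instance from Lemma 10. Put $Z=2^\sigma$, which is polynomially bounded, and $h=\lfloor m/2\rfloor$. A *stage* is a parallel composition of tasks of equal weight.

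- A text position with letter $a$ becomes $Z/2^a$ repetitions of three stages in series: a *wall* of $m$ tasks, a *gap* of $m-h$ tasks, and another wall of $m$ tasks. All these tasks have weight $2^a$. The series composition over the whole text is the *spine*.
- A word position with letter $b$ becomes a series of $Z/2^b$ stages, each with $h$ tasks of weight $2^b$. We call these tasks *fillers*. The positions of each word are composed in series.

The task graph is the parallel composition of the spine and the words, and $D=3ZL$. The total weight is $W=(3m-h)ZL+hZL=mD$.

Suppose that the shuffle instance is perfect. Run the spine stages back to back at speed 1. Run the stages of each word position alongside the gaps of the text position paired with it. This schedule respects all precedences and ends at $D$.

**Lemma 11.** *If the shuffle instance is strongly $\delta$-far, the execution times $x_j$ of every schedule that meets $D$ satisfy*
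$$\Theta:=\sum_j(w_j-x_j)^+\ \ge\ \delta W/378.$$

*Proof.* Shorten every execution to $\min\{x_j,w_j\}$. This keeps the schedule valid and does not change $\Theta$. Let spine stage $i$ have $n_i\ge m/2$ tasks of weight $g_i$, and let $\Theta_i$ be its contribution to $\Theta$.

The *window* of stage $i$ runs from the completion of stage $i-1$ to its own completion. The first window starts at 0, and the last is extended to $D$. Let $t_i$ be the length of window $i$. Then $\Theta_i\ge n_i(g_i-t_i)^+$ and $\sum t_i=\sum g_i=D$. Therefore
$$\sum_i(t_i-g_i)^+=\sum_i(g_i-t_i)^+\le2\Theta/m.\tag{4}$$

Let $o_{ij}$ be the time that filler $j$ spends in window $i$. These numbers sum to $hZL-(\Theta-\sum_i\Theta_i)$. Counting the core time in window $i$ gives
$$\sum_jo_{ij}\le(m-n_i)g_i+m(t_i-g_i)^++\Theta_i.\tag{5}$$
By (4) and (5), the fillers spend a total time of at most $3\Theta$ in wall windows.

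Decrease the numbers $o_{ij}$ just enough that $\sum_jo_{ij}\le(m-n_i)g_i$ for all $i$. Only gap windows retain positive entries. By (4) and (5), the remaining total is at least $hZL-3\Theta$. We now discard three groups of entries.

1. Discard every gap $i$ for which $t_i>\frac54g_i$, or for which one of the two adjacent wall windows is shorter than $g_i/2$. Such a gap satisfies
$$g_i\le4(t_i-g_i)^++2(g_i-t_{i-1})^++2(g_i-t_{i+1})^+.$$
Each wall is adjacent to exactly one gap and has the same task weight. By (4), we lose at most $h\cdot12\Theta/m\le6\Theta$.

2. Discard every filler with $x_j<\frac34w_j$. It satisfies $x_j<3(w_j-x_j)$, so we lose at most $3\Theta$.

3. Discard every remaining positive entry $o_{ij}$ with $w_j>g_i$. Weights are powers of two, so $x_j\ge\frac32g_i$, whereas $t_i\le\frac54g_i$. Since $j$ is not preempted, it spends at least $g_i/8\ge o_{ij}/10$ in one of the two adjacent wall windows. Different entries are charged to different pairs of a wall and a filler. We lose at most $30\Theta$.

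A total of at least $hZL-42\Theta$ remains. Let $y_{pq}$ be the sum of the remaining entries over the gaps of text position $p$ and the fillers of word position $q$. All row and column sums are at most $hZ$. The precedences within each word make $y$ non-crossing. Because of the third group, $y_{pq}>0$ only if the letter at $q$ is at most the letter at $p$.

By (R), there is a loose alignment of size at least $L-42\Theta/(hZ)$. Hence $\Theta\ge\delta hZL/42$. Finally, $h\ge m/3$ gives $hZL\ge W/9$. ∎

*Proof of Theorem 8.* The yes case and the shape of the graph were established above. In the no case, put $\theta=\delta/378$ and consider a schedule that meets $D$, with energy $E$.

The numbers $P_j=w_j/W$ form a probability distribution. So do the numbers $Q_j=x_j/W$, once we add one outcome for the idle time. Their total variation distance is $\Theta/W\ge\theta$. Jensen's and Pinsker's inequalities give
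$$\frac EW=\sum_jP_j\Big(\frac{P_j}{Q_j}\Big)^{\alpha-1}\ge\exp\Big((\alpha-1)\sum_jP_j\ln\frac{P_j}{Q_j}\Big)\ge e^{2\theta^2(\alpha-1)}.$$

Choose $1<c<e^{\theta^2}$. A schedule of makespan at most $cD$ can be compressed to meet $D$ at a factor $c^{\alpha-1}$ in energy. Its own energy is therefore at least $(e^{2\theta^2}/c)^{\alpha-1}W>c^{\alpha-1}W$. ∎

### 4.3 Classification

**Theorem 12.** *Let $\mathcal C$ be a class of SP-graphs closed under task deletion and parallel composition, and allow arbitrary weights.*

- *If $\kappa$ is bounded on $\mathcal C$, then Speeds&Scheduling on $\mathcal C$ has an approximation scheme, with $m$ part of the input.*
- *Otherwise it has none, even for $m=2$, unless P = NP.*

*The same holds for makespan minimization at fixed speed.*

*Proof.* The first case follows from Theorem 1 and Corollary 2.

For the second, induction on the definition of $\kappa$ shows that every SP-graph $G$ contains $\kappa(G)$ pairs of unrelated tasks such that each pair precedes the next. If $\kappa$ is unbounded on $\mathcal C$, deleting tasks therefore yields every series of stages with one or two tasks each, and in particular every chain. By parallel composition, $\mathcal C$ contains all the two-core instances of Theorem 8. A scheme with $1+\varepsilon<\min\{c,c^{\alpha-1}\}$ would distinguish its two cases. ∎

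## 5 Conclusions

For classes of SP-graphs closed under task deletion and parallel composition, and assuming P ≠ NP, the number of successive parallel phases decides whether nearly optimal schedules can be found in polynomial time. With a bounded number of phases this is possible on any number of cores, and an arbitrarily small speed reserve replaces the factor two. With an unbounded number it is impossible even on two cores.

These results classify complexity and do not yet give a run-time scheduler. The exponent in the running time of SPG-sched grows extremely fast with $k$ and $1/\varepsilon$. The constant $c$ is also very close to 1. It remains open whether the scheme can run in time $f(k,\varepsilon)\,n^{O(1)}$, and what the best energy ratio for general SP-graphs is.

## References

1. G. Aupy, A. Benoit, F. Dufossé, Y. Robert. Reclaiming the energy of a schedule: models and algorithms. *Concurrency and Computation: Practice and Experience* 25, 2013.
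2. M. Axenovich, Y. Person, S. Puzynina. A regularity lemma and twins in words. *J. Combin. Theory Ser. A* 120, 2013.
3. E. Bampis, D. Letsios, G. Lucarelli. A note on multiprocessor speed scaling with precedence constraints. *SPAA*, 2014.
4. D. Dolev, M. K. Warmuth. Profile scheduling of opposing forests and level orders. *SIAM J. Algebraic Discrete Methods* 6, 1985.
5. J. Du, J. Y.-T. Leung, G. H. Young. Scheduling chain-structured tasks to minimize makespan and mean flow time. *Information and Computation* 92, 1991.
6. R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45, 1966.
7. T. C. Hu. Parallel sequencing and assembly line problems. *Operations Research* 9, 1961.
8. K. Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.
9. K. Jansen, R. Solis-Oba. Approximation schemes for scheduling jobs with chain precedence constraints. *Int. J. Found. Comput. Sci.* 21, 2010.
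10. M. T. Kaufman. An almost-optimal algorithm for the assembly line scheduling problem. *IEEE Trans. Computers* C-23, 1974.
11. J. Kulkarni, S. Li, J. Tarnawski, M. Ye. Hierarchy-based algorithms for minimizing makespan under precedence and communication constraints. *SODA*, 2020. arXiv:2004.13891.
12. M. Kunde. Nonpreemptive LP-scheduling on homogeneous multiprocessor systems. *SIAM J. Comput.* 10, 1981.
13. E. Levey, T. Rothvoss. A (1+ε)-approximation for makespan scheduling with precedence constraints using LP hierarchies. *STOC*, 2016.
14. M. Mastrolilli, O. Svensson. Hardness of approximating flow and job shop scheduling problems. *J. ACM* 58, 2011.
15. OpenAI. A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, github.com/openai/math, 2026.
16. E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.
17. K. Pruhs, R. van Stee, P. Uthaisombut. Speed scaling of tasks with precedence constraints. *Theory of Computing Systems* 43, 2008.
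18. B. Simon, J. Falk, N. Megow, J. Teich. Energy minimization in DAG scheduling on MPSoCs at run-time: theory and practice. arXiv:1912.09170, 2019.
19. O. Svensson. Hardness of precedence constrained scheduling on identical machines. *SIAM J. Comput.* 40, 2011.
20. M. K. Warmuth, D. Haussler. On the complexity of iterated shuffle. *J. Comput. System Sci.* 28, 1984.
21. G. J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. *Information Processing Letters* 64, 1997.
22. F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. *FOCS*, 1995.
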